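# Note on Reweighted ADMM for Sparse Hyperspectral Unmixing: A Reweighting Rule Either Has a Potential or Reproduces Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sparse unmixing algorithms run ADMM on a weighted $L_1$ problem and recompute the weights from the current abundance maps. For double reweighted and spectral–spatial weights, convergence has been supported only by experiments. This note determines, within a class that contains these rules, exactly which rules converge for all data. They are those that become a gradient when each pixel's weight is multiplied by a positive constant. Every other rule is universal: for any Lipschitz vector field, there are a nonnegative dictionary and an image for which the estimated abundances of one pixel reproduce its flow to any prescribed accuracy. Double reweighted and spectral–spatial weights are of the second kind. In particular, they can oscillate forever from the zero initialization, however large the ADMM penalty and however many inner iterations are used.

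## 1 Introduction

Sparse hyperspectral unmixing explains each observed spectrum by a few members of a large dictionary. A common way to improve the estimate is to penalize an abundance less when it is already large, or when the same material appears in other pixels. The weights are recomputed after every ADMM iteration or after an inner loop.

Ozawa [1, 2] asked whether such algorithms converge. The analysis in [1] treats separable weights, proposes penalties for the double reweighted ones, and handles nonseparable penalties by updating one entry at a time. It leaves two questions. Does double reweighting converge as it is actually run? If a rule minimizes no penalty, can it still converge for some other reason?

This note answers both negatively in the worst case. A rule converges for all data if and only if it has a potential. Any violation of this condition, however small, can be amplified by a dictionary until the algorithm follows an arbitrary prescribed dynamical system. For double reweighting, two pixels suffice.

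## 2 Preliminary and related work

An image $M\in\mathbb R^{B\times N}$ is modeled as $SX$ plus noise, with abundances $X\in\mathbb R_+^{D\times N}$ [3]. A *dictionary* is a nonnegative matrix $S\in\mathbb R^{B\times D}$ with no zero column. The number $N$ of pixels is fixed, while $B$ and $D$ are arbitrary. Matrix norms are Frobenius norms unless stated otherwise.

Reweighted $L_1$ minimization was developed by Candès et al. [4]. Double reweighting is due to Wang et al. [5], and spectral–spatial weighting to Zhang et al. [6]. There is an extensive theory of nonconvex ADMM [7], including a reweighted variant [8], tight penalty thresholds [9], and recent results for two nonsmooth blocks [10]. All of these analyses start from an objective function.

It is known that an asymmetric Jacobian can rule out an objective, for denoisers [11] and for social sparsity shrinkage [12]. This does not decide convergence, since many iterations without an objective converge.

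Universality theorems are known for competing species [13], learning in games [14], and recurrent networks [15]. In those models the asymmetric interactions can be designed freely. Here the nonlinearity is prescribed, and one can choose only a convex least-squares term whose Hessian is the same in every pixel.

Several tools below are borrowed. Lemma 1 adapts Kolmogorov's cycle criterion [16], and the potentials are analogous to those of weighted potential games [17]. Lemma 2 is the usual descent argument [7, 8]. Realizing a vector field through fast auxiliary variables is also an established idea [18]. The new part is the converse theory, which rests on Lemmas 3 and 5.

## 3 Convergence analysis of reweighted ADMM with general weights

### 3.1 Reweighting rules and potentials

A *rule* is a map $w:\mathbb R_+^N\to(0,\infty)^N$. It acts on each abundance map, so the $i$-th row of the weight matrix $W(X)$ is $w(X_{i\cdot})$. On $\Omega=(0,\infty)^N$ we write $J_{jl}=\partial w_j/\partial x_l$.

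The rule *has a potential* if there are $\lambda_1,\dots,\lambda_N>0$ and $\varphi\in C^1(\mathbb R^N_+)$ such that $\partial_j\varphi=\lambda_jw_j$ for all $j$. This requires

$$\lambda_jJ_{jl}=\lambda_lJ_{lj}\quad\text{on }\Omega. \tag{1}$$

In the following examples, $N\ge2$ and $\varepsilon,\varepsilon'>0$.

#### 3.1.1 Separable weights

The rule $w_j=1/(x_j+\varepsilon)$ has the log-sum potential.

#### 3.1.2 Double reweighted sparsity

Let $w_j=f\big(\sum_lg(x_l)\big)h(x_j)$, with $f'<0<g'$ on $(0,\infty)$. For $j\neq l$,

$$\frac{J_{jl}}{J_{lj}}=\frac{g'(x_l)/h(x_l)}{g'(x_j)/h(x_j)}.$$

Hence a potential exists exactly when $g'/h$ is constant. This fails for both double reweighted rules considered in [1]:

$$w_j=\frac1{(x_j+\varepsilon)(\|x\|_1+\varepsilon')},\qquad w_j=\frac1{(x_j+\varepsilon)\sqrt{\|x\|_2^2+\varepsilon'}}. \tag{2}$$

The functions (5) and (7) of [1] are therefore not potentials for these weights. In (5) of [1], the weight is the derivative of one summand, but the other summands of the row depend on the same entry.

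For $h=1/(x+\varepsilon)$, the only admissible aggregation, up to an affine change, is $g=\log(1+x/\varepsilon)$. It gives a composite penalty of the type studied in [19].

#### 3.1.3 Spectral–spatial weights

Following [6], let

$$w_j=\frac1{(\|x\|_2+\varepsilon)(\bar x_j+\varepsilon)}, \tag{3}$$

where $\bar x_j$ is a weighted average over a window around $j$. Suppose that some two pixels $j,l$ lie outside each other's windows. Then $J_{jl}/J_{lj}=x_l(\bar x_l+\varepsilon)/\big(x_j(\bar x_j+\varepsilon)\big)$ is not constant, so there is no potential.

### 3.2 Reweighted ADMM with inner and outer loops

Let $\mu>0$ be the regularization parameter, $\rho>0$ the ADMM penalty, and $\eta=\mu/\rho$. A *sweep* with weights $W$ is

$$\begin{aligned}X&\leftarrow\max(Y-P/\rho-\eta W,\,0),\\ Y&\leftarrow(S^\top S+\rho I)^{-1}(S^\top M+\rho X+P),\\ P&\leftarrow P+\rho(X-Y).\end{aligned} \tag{4}$$

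**Algorithm 1** Reweighted ADMM

**Input:** $S,M,\mu,\rho$, an inner count $k\in\{1,2,\dots,\infty\}$, and a start $(X^{(0)},Y^{(0)},P^{(0)})$ with $X^{(0)}\ge0$.

For $t=0,1,\dots$:

1. Set $W=W(X^{(t)})$.
2. Apply $k$ sweeps to obtain $(X^{(t+1)},Y^{(t+1)},P^{(t+1)})$.

The case $k=1$ is the linearized ADMM of [1]. For $k=\infty$ we take the limit of the sweeps, which exists and solves the convex weighted problem [20]. The fixed points correspond to the zeros of

$$\operatorname{res}(X)=\big\|\min\big(X,\ S^\top(SX-M)+\mu W(X)\big)\big\|,$$

with $Y=X$ and $P=S^\top(SX-M)$.

### 3.3 Convergence and universality

**Assumption 1.** The rule has the following properties.

1. It is Lipschitz on $\mathbb R_+^N$ and $C^2$ on $\Omega$.
2. All $J_{jl}\le0$, and no $J_{jj}$ vanishes identically.
3. Draw an edge $j\to l$ whenever $j\ne l$ and $J_{jl}\not\equiv0$. Then every edge lies on a directed cycle.

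The last condition holds whenever influence between pixels is mutual. The log-sum rule and the rules (2) and (3) satisfy Assumption 1, which is in force from now on.

Let $Q_n=[-1,1]^n$, with projection $\Pi$ and normal cone $\mathcal N$. For a Lipschitz field $F:Q_n\to\mathbb R^n$, the inclusion $\dot z\in F(z)-\mathcal N(z)$ has a unique solution $\Phi_s(z)$ from each $z\in Q_n$, and $|\dot z_a|\le|F_a(z)|$ [21]. In the interior of the cube, this is the ordinary flow of $F$.

**Definition 1.** A sequence $z^{(t)}\in Q_n$ *tracks* $F$ from time $t_0$, with accuracy $\omega$ and step $\sigma\in(0,\omega]$, if

$$|z^{(t+m)}-\Phi_{m\sigma}(z^{(t)})|\le\omega\qquad\text{whenever }t\ge t_0\text{ and }0\le m\sigma\le1/\omega .$$

**Definition 2.** A dictionary $S$, an image $M$ and a linear map $\zeta:\mathbb R^{D\times N}\to\mathbb R^n$ *simulate* $F$ with accuracy $\omega$ if the following holds for some $c>0$. Take any parameters with

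$$k\in\{1,2,\dots,\infty\},\qquad 0<\mu\le c\min\{1,\rho^2\}. \tag{5}$$

Run Algorithm 1 on any data within distance $c\mu$ of $(S,M)$, and put $z^{(t)}=\Pi\zeta(X^{(t)})$. Then, with accuracy $\omega$ and a step depending only on $k$ and $\eta$:

- (a) from every start, $z^{(t)}$ tracks $F$ from some time on;
- (b) every point of $Q_n$ is the value $z^{(0)}$ of a run that tracks $F$ from time $0$.

We also need the linear couplings that endmembers can create. Assign to each variable $a$ a pixel $j(a)$. A *link* between variables $a,b$ with $j(a)\ne j(b)$ is a matrix whose only possibly nonzero entries are

$$A_{ab}=uJ_{j(a)j(b)}(p),\qquad A_{ba}=uJ_{j(b)j(a)}(p),$$

where $u\in\mathbb R$ and $p\in\Omega$. A matrix is *admissible* if it is a diagonal matrix plus finitely many links.

**Lemma 1.** The rule has a potential if and only if

$$\prod_{s=1}^rJ_{j_{s-1}j_s}(p_s)=\prod_{s=1}^rJ_{j_sj_{s-1}}(p_s) \tag{6}$$

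for all pixels $j_0,\dots,j_r=j_0$ with $j_{s-1}\ne j_s$ and all $p_1,\dots,p_r\in\Omega$.

When there is no potential, we fix a violation of (6) and number the pixels so that $j_0=1$.

**Lemma 2.** If the rule has a potential, there is a constant $\ell$, depending only on the rule, with the following property. For finite $k$ and $\rho>\max\{\|S\|_2^2,k\mu\ell\}$, every run is bounded and $\sum_t\operatorname{res}(X^{(t)})^2<\infty$. If $w$ is also analytic near $\mathbb R_+^N$, the run converges to a fixed point.

**Lemma 3.** Suppose that there is no potential. Every $A^\circ\in\mathbb R^{n\times n}$ is the Schur complement $A_{11}-A_{12}A_{22}^{-1}A_{21}$ of an admissible matrix whose first $n$ variables belong to pixel 1. One can arrange that $A_{22}+A_{22}^\top\succeq2I$ and that $A_{22}^{-1}A_{21}$ maps $Q_n$ into the cube of the remaining variables.

**Lemma 4.** Let $F_1(z,y)$ and $F_2(z,y)$ be affine on $Q_n\times Q_{n'}$, with

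$$\langle F_2(z,y)-F_2(z,y'),y-y'\rangle\le-|y-y'|^2.$$

Let $y^*(z)$ be the unique solution of $F_2(z,y)\in\mathcal N(y)$. For each $\omega>0$ and all small $\tau>0$, if $(z^{(t)},y^{(t)})$ tracks $(F_1,F_2/\tau)$ with accuracy $\omega/2$, then $z^{(t)}$ tracks $F_1(z,y^*(z))$ with accuracy $\omega$, from the same time and with the same step.

**Lemma 5.** Suppose that there is no potential. Let $A$ be admissible, let $\Theta$ be a positive diagonal matrix, and let $q$ vanish outside the variables of pixel 1. For every $\omega>0$, the field

$$F(\xi)=-\Theta^{-1}(A\xi+q)$$

is simulated with accuracy $\omega$ by some $(S,M,\zeta)$. Here $M=SX$ for some $X\ge0$, and $\zeta_a$ depends only on pixel $j(a)$.

Moreover, given $s_0>0$, one can choose $c$ so that all runs with $\|Y^{(0)}\|+\|P^{(0)}\|/\rho\le1$ track $F$ from time

$$t_0=\max\{1,\lceil s_0/(k\eta)\rceil\}. \tag{7}$$

These lemmas give the main results.

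**Proposition 1 (universality).** If the rule has no potential, then every Lipschitz field on every cube $Q_n$ can be simulated with any accuracy. The image can be taken noise-free, and $\zeta$ can be taken to depend only on the abundances of pixel 1.

For example, the double reweighted iterates on a two-pixel image can approximate rescaled Lorenz trajectories over arbitrarily long time windows. The next result shows that the standard initialization offers no protection.

**Proposition 2 (nonconvergence).** If the rule has no potential, there are a dictionary $S$, a noise-free image $M$ and $c>0$ such that the following holds for all parameters satisfying (5). The run from $X^{(0)}=Y^{(0)}=P^{(0)}=0$ is bounded, $X^{(t)}$ does not converge, and

$$\liminf_{t\to\infty}\operatorname{res}(X^{(t)})>0.$$

For finite $k$, this persists for all data and starts in a neighborhood, which may depend on $k,\mu,\rho$. In particular, it occurs for strictly positive dictionaries.

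Combining Lemma 2 and Proposition 2 gives the characterization.

**Proposition 3 (dichotomy).** For each finite $k$, the following are equivalent.

1. The rule has a potential.
2. For every dictionary, image and $\mu>0$, and all large $\rho$, the residual tends to zero from every start.
3. For every dictionary, image and $\mu>0$, there are arbitrarily large $\rho$ for which $\liminf_t\operatorname{res}(X^{(t)})=0$ from the zero start.

All three statements fail for the rules (2) and (3).

These are worst-case results. The dictionaries are synthetic, and the constant $c$ may be very small. We make no claim about how often oscillation occurs with measured libraries.

## 4 Proofs of Lemmas and Propositions

We repeatedly use a consequence of the monotonicity of $\mathcal N$ and Gronwall's inequality. If $\dot z\in F(z)+h(s)-\mathcal N(z)$, then

$$|z(s)-\Phi_s(z(0))|\le e^{s\operatorname{Lip}F}\int_0^s|h|. \tag{8}$$

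### 4.1 Proof of Lemma 1

*Proof.* Multiplying (1) along a closed walk gives (6).

Conversely, assume (6). Call $(j,l,p)$ active if $j\ne l$ and $J_{jl}(p)\ne0$. By Assumption 1, an active triple extends to a closed walk of active triples. Then (6) shows that $(l,j,p)$ is also active.

The ratios $J_{jl}(p)/J_{lj}(p)$ of active triples are thus positive, and their product along any closed walk is 1. Choose a root in each connected component, and define $\lambda_j$ as the product of the ratios along any walk from the root to $j$. This is well defined and gives (1).

The form $\sum_j\lambda_jw_j\,dx_j$ is therefore closed on the convex set $\Omega$ and has a primitive. The primitive extends to a $C^1$ function on $\mathbb R_+^N$, because $w$ is bounded and continuous there. □

### 4.2 Proof of Lemma 2

*Proof.* In this proof, use the inner product $\sum_{i,j}\lambda_jX_{ij}X'_{ij}$. The gradients of $f(Y)=\frac12\|SY-M\|^2$ and $\Psi(X)=\sum_i\varphi(X_{i\cdot})$ are then $S^\top(SY-M)$ and $W(X)$. Let $\ell$ be the Lipschitz constant of $W$. Put $G=S^\top S$, $L=\|G\|_2$, and

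$$\mathcal L=f(Y)+\mu\Psi(X)+\iota_{\ge0}(X)+\langle P,X-Y\rangle+\tfrac\rho2\|X-Y\|^2.$$

After every sweep, $P=\nabla f(Y)$. Fix $t\ge1$ and replace $\Psi$ by its linearization at $X^{(t)}$. In each sweep:

- the $X$-step lowers $\mathcal L$ by at least $\frac\rho2\|\Delta X\|^2$;
- the $Y$-step lowers it by $\frac12\langle\Delta Y,(G+\rho I)\Delta Y\rangle$;
- the $P$-step raises it by $\|G\Delta Y\|^2/\rho\le\langle\Delta Y,G\Delta Y\rangle$.

Restoring $\Psi$ after $k$ sweeps costs at most $\frac{k\mu\ell}2\sum\|\Delta X\|^2$. Let $\Delta_t^2$ be the sum of $\|\Delta X\|^2+\|\Delta Y\|^2$ over these sweeps. Then

$$\mathcal L_t-\mathcal L_{t+1}\ge\tfrac12\big(\rho-\max\{L,k\mu\ell\}\big)\Delta_t^2 .$$

Since $P=\nabla f(Y)$ and $w>0$, we also have

$$\mathcal L_t\ge f(X^{(t)})+\mu\Psi(0)+\tfrac{\rho-L}2\|X^{(t)}-Y^{(t)}\|^2.$$

The function $f$ is coercive on $X\ge0$. Hence the run is bounded and $\sum\Delta_t^2<\infty$.

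In the last sweep, the $X$-step gives $\min\big(X^+,\mu W(X^{(t)})+P+\rho(X^+-Y)\big)=0$. Moreover, $X^+-Y=\Delta Y+\Delta P/\rho$ and $\Delta P=G\Delta Y$. So both the residual and $\operatorname{dist}(0,\partial\mathcal L)$ at time $t+1$ are $O(\Delta_t)$. This proves the first claim.

If $w$ is analytic, $\mathcal L$ is subanalytic and continuous on its closed domain. It therefore satisfies the Łojasiewicz inequality [22, Theorem 3.1], uniformly near the cluster set [23, Lemma 6]. Thus either $\mathcal L_t$ is eventually constant, in which case $\Delta_t=0$ eventually, or there is a concave increasing $\psi\ge0$ with

$$\psi'(\mathcal L_t-\mathcal L_\infty)\operatorname{dist}(0,\partial\mathcal L)\ge1$$

at all large times. Writing $\psi_t=\psi(\mathcal L_t-\mathcal L_\infty)$, we get $\Delta_t^2\le C\Delta_{t-1}(\psi_t-\psi_{t+1})$. Hence $2\Delta_t\le\Delta_{t-1}+C(\psi_t-\psi_{t+1})$, so $\sum\Delta_t<\infty$ and the run converges. □

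### 4.3 Proof of Lemma 3

*Proof.* Let $\alpha\ne\beta$ be the left and right sides of the violated identity (6). All factors are nonpositive, so $\alpha^2\ne\beta^2$.

For each ordered pair $a\ne b$ of the first $n$ variables, add a path $a=a_0,a_1,\dots,a_r=b$ with new interior variables, and set $j(a_s)=j_s$. Link $a_{s-1}$ to $a_s$ at the point $p_s$. The first link has coefficient $u_{ab}$, and the others have coefficient 1.

The interior variables of each path carry the same tridiagonal block $T$. Choose its diagonal so large that $T+T^\top\succeq2I$. By the cofactor formula for the corner entries of $T^{-1}$, the path contributes

$$\frac{(-1)^{r-1}}{\det T}\,u_{ab}\,(\alpha,\beta)$$

to the entries $(a,b)$ and $(b,a)$ of the Schur complement. Its other contributions are diagonal. The two paths joining $a$ and $b$ together contribute

$$\frac{(-1)^{r-1}}{\det T}\,(\alpha u_{ab}+\beta u_{ba},\ \beta u_{ab}+\alpha u_{ba}).$$

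Since $\alpha^2\ne\beta^2$, this can be made equal to $(A^\circ_{ab},A^\circ_{ba})$. A diagonal $A_{11}$ then matches the diagonal of $A^\circ$.

Finally, multiply the rows and columns of all interior variables by a large $\Lambda\ge1$. This preserves admissibility, the Schur complement and the lower bound on $A_{22}+A_{22}^\top$, and it divides $A_{22}^{-1}A_{21}$ by $\Lambda$. □

### 4.4 Proof of Lemma 4

*Proof.* Strong monotonicity makes $y^*$ Lipschitz. Along the flow of $(F_1,F_2/\tau)$ we have $|\dot z|\le\sup|F_1|$, so

$$\tfrac12\tfrac d{ds}|y-y^*(z)|^2\le-\tau^{-1}|y-y^*(z)|^2+C|y-y^*(z)|,$$

with $C$ independent of $\tau$. Thus $\int_0^{1/\omega}|y-y^*(z)|\,ds=O(\tau)$, uniformly in the initial point. By (8), for small $\tau$ the $z$-component stays within $\omega/2$ of the reduced flow on $[0,1/\omega]$. The triangle inequality finishes the proof. □

### 4.5 Proof of Lemma 5

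*Proof.* We choose three small numbers $\gamma,\delta,c$, in this order. Put $H=\Theta/\gamma$ and $|e|_H^2=e^\top He$. Let $n$ be the number of variables, and let $\mathbf e_j$ be the unit vectors of $\mathbb R^N$.

**Step 1: probes of the rule.** Each $J_{jj}$ takes a negative value. Its supremum is 0, because $w_j$ stays positive along half-lines in direction $\mathbf e_j$. By continuity, there is $\kappa>0$ such that every $J_{jj}$ takes both values $-\kappa/2$ and $-3\kappa/2$.

One side of the violated identity (6) is nonzero. Hence $J_{1l}(p^\circ)\ne0$ for some $l\ne1$ and $p^\circ\in\Omega$.

A *probe* is a point $p\in\Omega$ together with an affine map $v(\xi)=V\xi+v_0\in\mathbb R^N$, where $V_{ja}=0$ unless $j=j(a)$. We use the following probes.

- For each link of $A$, take its point $p$ and $v=\xi_a\mathbf e_{j(a)}+u\xi_b\mathbf e_{j(b)}$.
- For each variable $a$ of pixel 1, take $p^\circ$ and $v=\xi_a\mathbf e_1+\big(q_a/J_{1l}(p^\circ)\big)\mathbf e_l$.
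- For each variable $a$, take $v=u_a\xi_a\mathbf e_{j(a)}$ and $v=\tilde u_a\xi_a\mathbf e_{j(a)}$, at points where $J_{j(a)j(a)}$ equals $-\kappa/2$ and $-3\kappa/2$, respectively.

For small $\gamma$, we can choose $u_a,\tilde u_a$ so that the sums over all probes satisfy

$$\sum V^\top J(p)V=A-H,\qquad\sum V^\top J(p)v_0=q,\qquad\sum V^\top V=H/\kappa. \tag{9}$$

Indeed, the middle identity and all off-diagonal identities hold by construction. The diagonal identities read

$$\tfrac\kappa2u_a^2+\tfrac{3\kappa}2\tilde u_a^2=H_{aa}+O(1),\qquad u_a^2+\tilde u_a^2=H_{aa}/\kappa+O(1),$$

where the $O(1)$ terms depend on neither $\gamma$ nor $q$. Their solutions $u_a^2,\tilde u_a^2$ both equal $H_{aa}/(2\kappa)+O(1)$, so they are positive for small $\gamma$.

We impose one more condition on $\gamma$. On a cube, the curve $s\mapsto\Pi(\xi+sF(\xi))$ is the projected flow of the constant field $F(\xi)$. By (8), for small $\gamma$, the Euler scheme

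$$\xi\mapsto\Pi(\xi+\sigma F(\xi)),\qquad0<\sigma\le\gamma, \tag{10}$$

tracks $F$ with accuracy $\omega/2$. Fix such a $\gamma$. Below, $C$ denotes constants independent of $\delta$, $c$, the parameters and the run.

**Step 2: the dictionary and the image.** Let $1/\delta$ be a large integer, and let $g$ range over the grid $\{-1,-1+\delta,\dots,1\}$. For each variable $a$, take a probability vector $(\pi_{ag})_g$ with mean $\xi_a$. These vectors define an abundance matrix with two kinds of rows.

- Each probe gives two endmembers, with abundance maps $p\pm\delta v(\xi)$. We write these maps as $p_i+\delta V_i\xi$.
- Each pair $(a,g)$ gives an endmember with map $\delta^2\chi_{ag}\pi_{ag}\mathbf e_{j(a)}$, where $\chi_{ag}=(1+H_{aa}g^2)/w_{j(a)}(0)$.

Let $K$ be the polytope of all such matrices. They are nonnegative for small $\delta$. We construct $S,M$ so that

$$K=\{X\ge0:SX=M\}. \tag{11}$$

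For a column $x\in\mathbb R^D$, define

$$\nu_a(x)=\sum_g\frac{x_{ag}}{\delta^2\chi_{ag}},\qquad\hat\zeta_a(x)=\sum_g\frac{g\,x_{ag}}{\delta^2\chi_{ag}},$$

and put $v_{ia}=(V_i)_{j(a),a}$. The dictionary has one band for each variable $a$ and one for each probe endmember $i$:

| Entry of $Sx$ | Entry of $M$ in pixel $j$ |
|---|---|
| $\nu_a(x)$ | $1$ if $j(a)=j$, and $0$ otherwise |
| $x_i+\delta\sum_a\big(\lvert v_{ia}\rvert\nu_a(x)-v_{ia}\hat\zeta_a(x)\big)$ | $p_{ij}+\delta\sum_{a:j(a)=j}\lvert v_{ia}\rvert$ |

Since $|g|\le1$, the matrix $S$ is nonnegative, and it has no zero column. In pixel $j$, the first bands force $x_{ag}=0$ when $j(a)\ne j$, and define a probability vector when $j(a)=j$. The remaining bands then determine the probe rows. This proves (11).

Set $\zeta_a(X)=\hat\zeta_a(X_{\cdot j(a)})$, so that $\zeta(X)=\xi$ on $K$. Note that **$S$, $\zeta$ and the first column of $M$ do not depend on $q$**, once $\gamma$ and $\delta$ are fixed.

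For $\bar\xi\in Q_n$, let $\Xi(\bar\xi)\in K$ be the matrix whose probability vector $\bar\pi_a$ has mean $\bar\xi_a$ and is supported on two adjacent grid points. Let $X,X'\in K$, and put $\xi=\zeta(X)$, $\xi'=\zeta(X')$ and $e=\xi-\bar\xi$. We claim that

$$\frac\kappa{2\delta^2}\|X-\Xi(\bar\xi)\|^2=|e|_H^2+\Upsilon, \tag{12}$$

where $0\le\Upsilon\le C\delta^2$ and $\Upsilon$ is $C\delta$-Lipschitz in $\bar\xi$, and that

$$\frac1{2\delta^2}\langle W(X'),X-\Xi(\bar\xi)\rangle\ge\langle(A-H)\xi'+q+H\bar\xi,e\rangle+\tfrac12|e|_H^2-C\delta. \tag{13}$$

In (12), the probe rows give $|e|_H^2$ by (9). The grid rows give

$$\Upsilon=\tfrac\kappa2\delta^2\sum_{a,g}\chi_{ag}^2(\pi_{ag}-\bar\pi_{ag})^2.$$

This has the stated properties because $\bar\pi_a$ is $(2/\delta)$-Lipschitz in $\bar\xi_a$ for the $L_1$ norm.

For (13), each probe contributes to the inner product

$$\delta\langle w(p+\delta v(\xi'))-w(p-\delta v(\xi')),Ve\rangle=2\delta^2\langle V^\top J(p)v(\xi'),e\rangle+O(\delta^3).$$

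The grid rows of variable $a$ have weights $w(0)+O(\delta^2)$. They contribute

$$\delta^2H_{aa}\sum_gg^2(\pi_{ag}-\bar\pi_{ag})+O(\delta^4)\ge\delta^2H_{aa}(\xi_a^2-\bar\xi_a^2)-C\delta^4,$$

by Jensen's inequality and because $\bar\pi_a$ has variance at most $\delta^2/4$. Summing and using (9) proves (13).

**Step 3: the iterates approach $K$.** Constants $C'$ may now depend on $\delta$. We write $o(1)$ for quantities that tend to zero with $c$, for fixed $\delta$, uniformly in the parameters, the data and the time. Condition (5) says that $\eta\le c\min\{\rho,1/\rho\}\le c$.

Put $U=Y+P/\rho$ and $d(U)=\operatorname{dist}(U,K)$. For the exact data $(S,M)$, every sweep after the first satisfies

$$\rho(U-Y)=S^\top(SY-M),\qquad X^+=\max(2Y-U-\eta W,0),\qquad U^+=U+X^+-Y. \tag{14}$$

Let $Z\in K$. The projection defining $X^+$ gives $\langle U^+-Y,X^+-Z\rangle\le-\eta\langle W,X^+-Z\rangle$. The first equation gives $\langle U-Y,Y-Z\rangle=\|SY-M\|^2/\rho$. The difference of these two left sides is $\langle U^+-U,U^+-Z\rangle$. Therefore

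$$\|U^+-Z\|^2\le\|U-Z\|^2-\|X^+-Y\|^2-\tfrac2\rho\|SY-M\|^2-2\eta\langle W,X^+-Z\rangle. \tag{15}$$

First take $W=0$. The maps from $U$ to $Y$, to $2Y-U$, to $X^+$, and to $U^+=\frac12(U+|2Y-U|)$ are nonexpansive and fix each point of $K$. Here the absolute value is entrywise.

Hoffman's bound [24] gives $d(X)\le C'\|SX-M\|$ for $X\ge0$. Hence

$$d(U)\le\|U-Y\|+\|Y-X^+\|+d(X^+)\le C'\big(\|X^+-Y\|+(1+1/\rho)\|SY-M\|\big).$$

Inserting this into (15), with $Z$ the projection $\Pi_KU$, gives $d(U^+)\le(1-2\theta)d(U)$. Here $\theta=\theta_0\min\{\rho,1/\rho\}$, and $\theta_0\in(0,\frac12)$ depends only on $(S,M)$.

Now restore the weights. They satisfy $0\le W\le W(0)$, so they change $X^+$ and $U^+$ by at most $C'\eta$.

For perturbed data $(\tilde S,\tilde M)$, the first equation of (14) has a solution $\tilde Y$ with

$$(\tilde S^\top\tilde S+\rho I)(\tilde Y-Y)=\tilde S^\top(\tilde M-\tilde SY)-S^\top(M-SY).$$

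A perturbation of size $c\mu$ therefore changes $Y$, $X^+$ and $U^+$ by at most

$$C'c\eta\,(1+d(U)). \tag{16}$$

Since $\eta/\theta\le c/\theta_0$, for small $c$ the actual sweeps satisfy

$$d(U^+)\le(1-\theta)d(U)+C'\eta .$$

Thus every run is bounded, and eventually $d(U)=o(1)$. If $\|Y^{(0)}\|+\|P^{(0)}\|/\rho\le1$, then $\|U\|\le2$ after the first sweep. In that case $d(U)=o(1)$ after any number of sweeps that is at least $s_0/\eta-1$, because $\theta/\eta\to\infty$.

In a sweep with $d(U)=o(1)$, both $X^+$ and $U^+$ equal $\Pi_KU+o(1)$. Consequently, from some outer time $t_0$ on,

$$d(U)=o(1)\ \text{in all sweeps},\qquad X^{(t)}=\Pi_KU^{(t)}+o(1). \tag{17}$$

For the bounded starts just considered, $t_0$ can be taken as in (7). For $X^{(0)}=Y^{(0)}\in K$ and $P^{(0)}=0$, the first sweep also has the form (14), and we can take $t_0=0$. For $k=\infty$, all estimates pass to the limit of the inner loop.

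**Step 4: comparison with the Euler scheme.** Start at any outer time $t\ge t_0$. For the current $U$, put $\xi=\zeta(\Pi_KU)$. A prime on $\xi$, $\bar\xi$, $e$ or $E$ denotes its value at the latest weight update.

Introduce a reference point $\bar\xi$, initially equal to $\Pi\zeta(X^{(t)})$. Update it in each sweep by

$$\bar\xi^+=\Pi(\bar\xi-\kappa\eta H^{-1}f),\qquad f=(A-H)\bar\xi'+q+H\bar\xi .$$

We have $-H^{-1}f=\bar\xi'+\gamma F(\bar\xi')-\bar\xi$, and $\kappa\eta<1$ for small $c$. During an inner loop, each coordinate thus moves monotonically toward a fixed target, and it stops if it reaches the boundary. Hence $k$ reference updates form exactly one Euler step (10), with

$$\sigma=\gamma\big(1-(1-\kappa\eta)^k\big)\in(0,\gamma].$$

Put $e=\xi-\bar\xi$ and $E=\frac\kappa{2\delta^2}\|U-\Xi(\bar\xi)\|^2$. Take $c$ so small that all errors $o(1)$ below are at most $\delta$. By (12) and (17),

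$$\big|E-|e|_H^2\big|\le C\delta,$$

and initially $E\le C\delta$.

We estimate the change of $E$ in one sweep in two stages. First replace $U$ by $U^+$, keeping $\bar\xi$ fixed. By (13), (15), (16) and (17), the change is at most

$$-2\kappa\eta\langle(A-H)\xi'+q+H\bar\xi,e\rangle-\kappa\eta|e|_H^2+C\eta\delta .$$

Next replace $\bar\xi$ by $\bar\xi^+$, a displacement of size $O(\eta)$. Substituting $\Pi_KU$ for $U^+$ alters this second change by $o(\eta)$. The projection $\Pi$ is nonexpansive for the diagonal norm $|\cdot|_H$. By (12), the second change is at most

$$|\xi-\bar\xi^+|_H^2-|e|_H^2+C\eta\delta\le2\kappa\eta\langle f,e\rangle+C\eta\delta .$$

Adding the two estimates and using Young's inequality,

$$\begin{aligned}E^+&\le E-2\kappa\eta\langle(A-H)e',e\rangle-\kappa\eta|e|_H^2+C\eta\delta\\&\le(1-\kappa\eta/2)E+C\eta(E'+\delta).\end{aligned}$$

The value $E'$ is constant during an inner loop, and $1-(1-\kappa\eta/2)^k\le\sigma/\gamma$. At the end of the loop, therefore,

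$$E+\delta\le(1+C\sigma)(E'+\delta),$$

uniformly in $k$, including $k=\infty$. After $m$ outer iterations with $m\sigma\le1/\omega$, we obtain $E\le Ce^{C/\omega}\delta$.

Choose $\delta$ small, and then $c$ small. Then $\Pi\zeta(X^{(t+m)})$ stays within $\omega/2$ of the Euler scheme, so it tracks $F$ with accuracy $\omega$ from time $t_0$. This proves (a) and (7). The starts $X^{(0)}=Y^{(0)}=\Xi(\xi)$, $P^{(0)}=0$ give (b). □

### 4.6 Proof of Proposition 1

*Proof.* First consider an affine field $-(A^\circ z+q^\circ)$. Take $A$ from Lemma 3, and put

$$F_1=-(A_{11}z+A_{12}y+q^\circ),\qquad F_2=-(A_{21}z+A_{22}y).$$

Then $y^*(z)=-A_{22}^{-1}A_{21}z$, and $F_1(z,y^*(z))$ is the given field. Lemma 5 with $\Theta=\operatorname{diag}(I,\tau I)$ simulates $(F_1,F_2/\tau)$. By Lemma 4, every affine field can therefore be simulated with any accuracy, reading only pixel 1.

Next, apply Lemma 4 to the affine fields $F_1=C_1y$ and $F_2=C_2z+c_3-y$. Here $y^*(z)=\Pi(C_2z+c_3)$. So every field of the form $C_1\Pi(C_2z+c_3)$ can be simulated with any accuracy.

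These fields are uniformly dense in $C(Q_n,\mathbb R^n)$. This follows from Cybenko's theorem [25]: linear combinations of affine compositions of a continuous sigmoidal function are dense on a cube. The estimate (8) finishes the proof. □

### 4.7 Proof of Proposition 2

*Proof.* We place two oscillators with different centers side by side. The algorithm initially treats them alike, so it cannot put both at their centers.

**The oscillators.** On $Q_2$, let

$$F_\pm(z)=\begin{pmatrix}1&-4\\4&1\end{pmatrix}(z-z_\pm),\qquad z_\pm=(\pm\tfrac12,0).$$

The only equilibrium of the projected flow is $z_\pm$. To see this, consider an equilibrium $z$ and write $x=z-z_\pm$. If $z_1=1$, then $4x_1+x_2>0$ forces $x_2=1$. This gives $x_1-4x_2<0$, a contradiction. The case $z_1=-1$ is symmetric. If $|z_1|<1$, then $x_1=4x_2$, so $|x_2|<1$. Hence also $4x_1+x_2=0$, and $x=0$.

By compactness, there is $b_0>0$ such that, for both flows,

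$$|z-z_\pm|\ge\tfrac14\quad\Longrightarrow\quad\max_{0\le s\le1}|\Phi_s(z)-z|\ge b_0.$$

Inside the open disc of radius $\frac12$ about $z_\pm$, the distance to the center grows like $e^s$. So $|z-z_\pm|\ge\frac14$ also implies $|\Phi_s(z)-z_\pm|\ge\frac12$ for all $s\ge1$. Both flows have speed below 8.

Fix $\omega=\min\{1/4,b_0/18\}$. Suppose that a sequence tracks $F_\pm$ with accuracy $\omega$ from time $t_0$, and that $|z^{(t_0)}-z_\pm|\ge\frac14$. Put $m_0=\lceil1/\sigma\rceil$. Iterating the tracking inequality with $m_0\le m\le2m_0$ gives, for all $t\ge t_0+m_0$,

$$|z^{(t)}-z_\pm|\ge\tfrac14,\qquad\text{and hence}\qquad\max_{0\le m\le m_0}|z^{(t+m)}-z^{(t)}|\ge b_0-9\omega\ge b_0/2. \tag{18}$$

**The instance.** Simulate $(F_+(z),F_-(z'))$ on $Q_4$ with accuracy $\omega$ by Lemmas 3–5, making identical choices in the two copies. The copies differ only in $q$. By Step 2 of Section 4.5, the dictionary has the form $\operatorname{diag}(S_0,S_0)$, and the two halves of the first column of $M$ coincide. Also, $z$ and $z'$ are obtained by applying the same map to the two halves of the first column of $X$.

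Start from zero, and take $t_0$ from (7). During the first outer iteration, the halves have equal weights, so their first columns remain equal.

The unweighted sweep is nonexpansive in each column. Each later sweep therefore increases the distance between the first columns of the two halves of $U$ by at most $C'\eta$. Fewer than $s_0/\eta$ such sweeps occur before time $t_0$. With (17), we get

$$|z^{(t_0)}-z'^{(t_0)}|\le C's_0+o(1)<\tfrac12,$$

on choosing $s_0$ and then $c$ small. Since $|z_+-z_-|=1$, it follows that

$$|z^{(t_0)}-z_+|>\tfrac14\qquad\text{or}\qquad|z'^{(t_0)}-z_-|>\tfrac14. \tag{19}$$

By (18), $X^{(t)}$ does not converge. The run is bounded by Step 3 of Section 4.5.

Suppose that the lower limit of the residual were zero. Then some cluster point $X^*$ would be a fixed point. By (18), one of its two readouts is at distance at least $\frac14$ from the corresponding center. The constant run at $X^*$ tracks the product field by Definition 2(a). Applying (18) to it shows that it is not constant, a contradiction.

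Finally, for finite $k$, the iterate $X^{(t_0)}$ depends continuously on the data and the start. So (19) persists in a neighborhood. Lemma 5 provides tracking from $t_0$ for all sufficiently close data and starts, and the rest of the argument is unchanged. □

**Remark.** Propositions 1 and 2 also hold for the entry-by-entry update (19) of [1], with weights given by $w$. There $k=1$, and each weight is evaluated at a matrix whose entries come from $X^{(t)}$ or $X^{(t+1)}$. These weights lie between $0$ and $W(0)$, and under (17) they equal $W(X^{(t)})+o(1)$. The estimates above are unchanged, except that the first sweep in Section 4.7 contributes at most $C'\eta$.
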